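\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\title{Sharp Order Bounds for Sums of Stationary Gaussian Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\C_k$ be the class of nondeterministic zero mean stationary Gaussian processes that are Markov together with their first $k$ derivatives. We decide which Gaussian processes with rational spectral density are finite sums of independent members of these classes, and bound the orders needed. If such a sum has exactly $k$ derivatives and its density has at most double poles, the summands can be chosen from $\C_k,\ldots,\C_{\max(5,k+1)}$, however many poles there are. For no $k$ can the upper index be lowered. If one pair of zeros of the density, as a function of squared frequency, comes within $\delta$ of the interval where zeros are forbidden, the rest being fixed, then the least total state dimension grows like $\log^2(1/\delta)$.
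\end{abstract}

\section{Introduction}

Brown, Ernst, Shepp and Wolpert \cite{BESW} study the class $\C_k$ of real zero mean stationary Gaussian processes $Y$ for which $(Y,Y',\ldots,Y^{(k)})$ is Markov. We leave out the deterministic ones. The spectral densities are then of the form $1/|P(z)|^2$, with no numerator. Equivalently, they are the functions $1/A(z^2)$, where $A$ is a real polynomial of degree $k+1$, positive on $[0,\infty)$. We call $k+1$, the dimension of the Markov state, the \emph{order}. Numerators appear once independent processes of this kind are added. We show how far the class extends in this way, and at what cost.

Let $Y$ be a zero mean stationary Gaussian process with covariance
\[
r(t)=\int_{-\infty}^\infty e^{itz}f(z^2)\,dz ,
\]
where $f\neq0$ is rational. Let $d=d(f)\ge1$ be the degree of the denominator of $f$ minus that of its numerator, so that $Y$ has exactly $d-1$ derivatives. Let $I(f)$ be the largest open interval that contains $[0,\infty)$ and no pole of $f$. A \emph{decomposition} is a finite family of independent members of $\bigcup_k\C_k$ whose sum has the law of $Y$. It is the same thing as an identity
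\begin{equation}\label{dec}
f(x)=\sum_{j=1}^N\frac1{A_j(x)},\qquad A_j>0\ \text{on }[0,\infty),
\end{equation}
with real polynomials $A_j$. We prove three statements.

\medskip\noindent
(i) \emph{A decomposition exists if and only if $f>0$ on $I(f)$. In that case there is one in which all orders are at most
\[
\max(6,\ d+1,\ 2\mu+2),
\]
where $\mu$ is the largest multiplicity of a pole of $f$. In particular, if the poles are at most double, order $\max(6,d+1)$ suffices.}

\medskip\noindent
(ii) \emph{The last bound is exact. For every $d\ge1$ there is an $f$ with simple poles and $d(f)=d$, positive on $I(f)$, such that each of its decompositions has a summand of order at least $\max(6,d+1)$.}

\medskip\noindent
(iii) \emph{Fix a rational $g$ with $d(g)\ge3$, without poles on $[0,\infty)$ and positive on $I(g)$. Fix $x_0\in I(g)$, and put
\[
f_\delta(x)=\big((x-x_0)^2+\delta^2\big)\,g(x),\qquad L=\log(1/\delta).
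\]
Let $D(\delta)$ be the least total order $\sum_j\deg A_j$, and $N(\delta)$ the least number of summands, in a decomposition of $f_\delta$. Then, as $\delta\downarrow0$,
\[
\Big(\frac8{\pi^2}-o(1)\Big)L^2\le D(\delta)\le CL^2,\qquad c\sqrt L\le N(\delta)\le CL ,
\]
where $c,C>0$ depend only on $g$ and $x_0$.}

\medskip
The negative part of $I(f)$ corresponds to imaginary frequencies, so these effects need not show in the graph of the density. The density $(z^2+1)/((z^2+4)(z^2+9))$ has no decomposition. The densities
\[
\frac{(z^2+1)^2+\delta^2}{(z^2+2)^3}
\]
converge to a strictly positive limit, and each belongs to a coordinate of a three-dimensional Gaussian Markov process. Yet their decompositions need a state of dimension of order $\log^2(1/\delta)$. Statements (i) and (ii) also hold for sums of autoregressive sequences; see Section \ref{discrete}.

The description of $\C_k$ goes back to Doob \cite{Doob}. Granger and Morris \cite{GM} observed that sums of independent autoregressions are ARMA sequences, and discussed the converse for small prescribed orders. Continuous mixtures of autoregressions are studied in \cite{DF,CLP}. Partial fractions split a rational density into one component for each autoregressive root (see \cite{Soto} for a recent account), but these components need not be autoregressive densities. Without the sign condition, every proper rational function is a sum of reciprocals of polynomials \cite{Epstein}. The difficulty in (\ref{dec}) is that the summands must be positive, while they may have any number of poles that cancel. We know of no earlier bound for their orders that is independent of the number of poles of $f$, and of no earlier lower bounds like (ii) and (iii).

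Several tools are borrowed. Proving membership in a cone by means of an order unit and separation is standard in real algebra \cite{BSS}. That positivity conditions on three points can force analyticity is the idea of Hindmarsh's theorem on Pick matrices \cite{Hind}. Integrating root by root against $dx/x$ comes from Newman \cite{Newman}. The splitting identities in Section \ref{near} are polynomial versions of familiar ones for Egyptian fractions.

Throughout, $\HH$ is the open upper half plane, and $q_w(x)=(x-w)(x-\bar w)$ for $w\in\HH$. Roots are counted with multiplicity.

\section{The case of low orders}

We begin with the necessity in (i).

\begin{lemma}\label{sign}
Let $f=\sum_{j=1}^N1/A_j$, where the real polynomials $A_j$ are all positive at $x_0$. Then all $A_j$, and hence $f$, are positive on the largest open interval that contains $x_0$ and no pole of $f$.
\end{lemma}

\begin{proof}
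Take the largest open interval about $x_0$ on which all $A_j$ are positive. At a finite endpoint one summand tends to $+\infty$ and the others are positive. So that endpoint is a pole of $f$.
\end{proof}

Note also that in (\ref{dec}) we have $0<1/A_j\le f$ near $+\infty$, so $\deg A_j\ge d$.

A real polynomial of degree at most five has at most two roots in $\HH$. This gives a further constraint.

\begin{lemma}\label{five}
There is an absolute constant $C$ with the following property. If (\ref{dec}) holds with all $\deg A_j\le5$, and $i$ is the only pole of $f$ in $\HH$, then $|\Res_if|\le Cf(1)$.
\end{lemma}

\begin{proof}
Put $\psi(w)=\max(0,1-4|w-i|)$, and for rational $g$ let
\[
\Lambda(g)=\sum_{w\in\HH}\psi(w)\Res_wg .
\]
This is linear, and $\Lambda(f)=\Res_if$. So it suffices to prove $|\Lambda(1/A)|\le C/|A(1)|$ for real $A$ of degree at most five. We may take $A$ monic. Then $|A(1)|\le M:=\prod(1+|\zeta|)$, the product being over the roots of $A$.

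We may suppose that $A$ has a root $w_1$ with $|w_1-i|<1/4$, since otherwise $\Lambda(1/A)=0$. Let $\Delta=\{|w-i|\le1/2\}$. If $w_1$ is the only root in $\Delta$, every other root satisfies $|w_1-\zeta|\ge c(1+|\zeta|)$, and the residue at $w_1$ is $O(1/M)$.

Otherwise there is a second root $w_2\in\Delta$, and the remaining roots lie in the closed lower half plane. Hence $\varphi=(x-w_1)(x-w_2)/A$ and $\varphi'$ are $O(1/M)$ on $\Delta$. Now
\[
\Lambda(1/A)=\frac{\psi(w_1)\varphi(w_1)-\psi(w_2)\varphi(w_2)}{w_1-w_2}
\]
if $w_1\ne w_2$, and $\Lambda(1/A)=\psi(w_1)\varphi'(w_1)$ if $w_1=w_2$. Both are $O(1/M)$, because $\psi$ is bounded and Lipschitz.
\end{proof}

We can now prove (ii). For $d\le5$ take
\[
f(x)=\frac{(x-1)^2+\delta^2}{(x^2+1)(x+1)(x+2)\cdots(x+d)},
\]
which is positive on $I(f)=(-1,\infty)$. As $\delta\downarrow0$, $f(1)$ tends to zero and the residue at $i$ has a nonzero limit. For small $\delta$, Lemma \ref{five} forces a summand of order at least six.

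For $d\ge6$ take
\[
f(x)=\frac{x+d+2}{(x+1)(x+2)\cdots(x+d+1)} .
\]
If no order exceeded $d$, all would equal $d$, and all $(-1)^dA_j$ would be positive near $-\infty$. By Lemma \ref{sign}, $(-1)^df$ would be positive on $(-\infty,-d-1)$. But $f(-d-2)=0$. This proves (ii).

\section{The case of simple nonreal poles}

Fix an even number $\nu=2s\ge6$. Let $V$ be the space of real rational functions that are $O(x^{-\nu})$ at infinity and have only simple nonreal poles. Call $g\in V$ \emph{strictly positive} if $g>0$ on $\reals$ and $d(g)=\nu$. Let $K\subset V$ be the cone of finite nonnegative combinations of the functions
\[
\frac1{q_{w_1}\cdots q_{w_s}},\qquad w_1,\ldots,w_s\in\HH\ \text{distinct}.
\]

\begin{proposition}\label{core}
Every strictly positive $f\in V$ belongs to $K$.
\end{proposition}

The proof shows why six is the threshold. Three roots can now collide in $\HH$, and this rules out nonanalytic weights such as $\psi$.

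Say that $\lambda_1,\lambda_2,\lambda_3\in\mathbb C$ \emph{surround} $0$ if $0$ is interior to their convex hull. This is an open condition on their arguments. It survives taking reciprocals, and multiplying by a common nonzero number. It implies that for some $c>0$,
\begin{equation}\label{surround}
\min_j\re(u\lambda_j')\le-c|u|\qquad\text{for all $u\in\mathbb C$ and all $\lambda_j'$ near $\lambda_j$}.
\end{equation}

\begin{lemma}\label{phases}
Let $\Delta$ be an open disc whose closure lies in $\HH$. Let either $\zeta\in\Delta$ and $p\ge1$, or $\zeta\in\partial\Delta$ and $p\ge2$. Then there are polynomials $B_1,B_2,B_3$, each a product of $p$ distinct factors $q_w$ with $w\in\Delta\setminus\{\zeta\}$, whose values at $\zeta$ surround $0$.
\end{lemma}

\begin{proof}
As $w\to\zeta$ we have $q_w(\zeta)\sim2i\im\zeta\cdot(\zeta-w)$. So the arguments of $q_w(\zeta)$, for $w$ in $\Delta$ outside any given finite set, are dense in the circle if $\zeta\in\Delta$, and in some half circle if $\zeta\in\partial\Delta$. In the second case products of two factors have arguments dense in the circle. Any further factors may be fixed arbitrarily.
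\end{proof}

\begin{lemma}\label{dual}
A linear functional $\ell$ on $V$ that is nonnegative on $K$ is nonnegative on every strictly positive $g\in V$.
\end{lemma}

\begin{proof}
No continuity of $\ell$ is assumed. Extend it linearly to all real rational functions, and then complex linearly. Put $F(w)=\ell(1/(x-w))$. By partial fractions,
\begin{equation}\label{ell}
\ell(g)=2\re\sum_{w\in\HH}F(w)\Res_wg,\qquad g\in V .
\end{equation}
We first show that $F$ is holomorphic in $\HH$. Fix $\zeta_0\in\HH$.

\emph{One moving root.} Take $B_j$ from Lemma \ref{phases}, with $p=s-1$ and a disc about $\zeta_0$. For $\zeta$ near $\zeta_0$,
\[
0\le\ell\Big(\frac1{q_\zeta B_j}\Big)=2\re\frac{F(\zeta)}{(\zeta-\bar\zeta)B_j(\zeta)}+O(1),\qquad j=1,2,3,
\]
where the $O(1)$ comes from the fixed roots of $B_j$. By (\ref{surround}), $F$ is bounded near $\zeta_0$.

\emph{Two moving roots.} Now take $p=s-2\ge1$. For distinct $\zeta,\zeta'$ near $\zeta_0$, put $\varphi_j(x)=1/((x-\bar\zeta)(x-\bar\zeta')B_j(x))$. Since $F$ is locally bounded,
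\begin{align*}
0\le\ell\Big(\frac1{q_\zeta q_{\zeta'}B_j}\Big)
&=2\re\frac{F(\zeta)\varphi_j(\zeta)-F(\zeta')\varphi_j(\zeta')}{\zeta-\zeta'}+O(1)\\
&=2\re\Big[\frac{F(\zeta)-F(\zeta')}{\zeta-\zeta'}\,\varphi_j(\zeta)\Big]+O(1).
\end{align*}
By (\ref{surround}), $F$ is locally Lipschitz. By Rademacher's theorem it is real differentiable almost everywhere.

\emph{Three moving roots.} Let $\zeta_0$ be a point of differentiability, with
\[
F(\zeta_0+h)=F(\zeta_0)+\alpha h+\beta\bar h+o(|h|).
\]
Put $\omega=e^{2\pi i/3}$ and $\zeta_j=\zeta_0+h\omega^j$ for $j=1,2,3$. Let $A=q_{\zeta_1}q_{\zeta_2}q_{\zeta_3}B$, where $B$ is a fixed product of $s-3$ distinct factors $q_w$ with $w\ne\zeta_0$. Then
\[
\Res_{\zeta_j}\frac1A=\frac{\varphi_0+O(|h|)}{3h^2\omega^{2j}},\qquad \varphi_0=\frac1{(\zeta_0-\bar\zeta_0)^3B(\zeta_0)}\neq0 .
\]
The part $F(\zeta_0)+\alpha(x-\zeta_0)$ of $F$ contributes $O(1)$ to the sum over the three $\zeta_j$ in (\ref{ell}), as one sees by integrating over a fixed small circle about $\zeta_0$. Since $\bar\omega^j/\omega^{2j}=1$, we get
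\[
0\le\ell(1/A)=2\re\big(\beta\varphi_0\bar h/h^2\big)+o(1/|h|).
\]
The argument of $h$ is arbitrary, so $\beta=0$. Thus the locally Lipschitz function $F$ satisfies $\bar\partial F=0$ almost everywhere, and hence as a distribution. By Weyl's lemma it is holomorphic.

Now let $g$ be strictly positive, and let $B$ be a product of $s-1$ distinct factors $q_w$. Put $\tau(x)=(x-i)/(x+i)$ and
\[
\Delta_\rho=\{w:|\tau(w)|<\rho\},\qquad 0<\rho<1 .
\]
These discs exhaust $\HH$. The function $G=(1+x^2)Bg$ is analytic and positive on the circle $\reals\cup\{\infty\}$. So $G=\sum_{j\in\mathbb Z}a_j\tau^j$ there, with exponentially decaying $a_j$. For $\rho$ near $1$ the function $\sum a_j\rho^{-|j|}\tau^j$ is still positive, and $G$ is its convolution with the Poisson kernel of radius $\rho$. In the variable $x$ the translates of that kernel are
\begin{equation}\label{poisson}
\frac{1-\rho^2}{|\tau(x)-\tau(w)|^2}=\frac{(1-\rho^2)|w+i|^2}{4}\cdot\frac{1+x^2}{q_w(x)},\qquad w\in\partial\Delta_\rho .
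\end{equation}
Hence, for a finite positive measure $\sigma$ on $\partial\Delta_\rho$,
\[
g(x)=\int\frac{\sigma(dw)}{q_w(x)B(x)},\qquad x\in\reals .
\]
Choose $\rho$ so that $\Delta_\rho$ contains the poles of $g$ and the roots of $B$ in $\HH$. The identity then continues analytically to $\Gamma=\partial\Delta_{\rho'}$, where $\rho<\rho'<1$. By (\ref{ell}) and Fubini's theorem,
\[
\ell(g)=2\re\frac1{2\pi i}\oint_\Gamma gF\,dx=\int\ell\Big(\frac1{q_wB}\Big)\sigma(dw)\ge0 .\qedhere
\]
\end{proof}

The strictly positive functions span $V$. So by Lemma \ref{dual}, applied to $\pm\ell$, a functional that vanishes on $K$ is zero. That is, $V=K-K$. To obtain exact finite sums we need an interior point of $K$.

\begin{lemma}\label{unit}
There is $e\in K$ such that for each $g\in V$ we have $Me\pm g\in K$ for some $M>0$.
\end{lemma}

\begin{proof}
For $e\in K$, the $g$ with this property form a subspace $V_e$. For $Z\subset\HH$, let $V(Z)$ consist of the $g\in V$ whose poles in $\HH$ lie in $Z$. Call $\zeta\in\HH\setminus Z$ \emph{accessible} from $Z$ if there are $B_1,B_2,B_3$, each a product of $s-1$ distinct $q_w$ with $w\in Z$, whose values at $\zeta$ surround $0$.

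Suppose that $V(Z)\subset V_e$ and that $\zeta$ is accessible from $Z$. The residues at $\zeta$ of the functions $g_j=1/(q_\zeta B_j)\in K$ surround $0$. So $\sum c_jg_j\in V(Z)$ for some $c_1,c_2,c_3>0$. Then $Me-\sum c_jg_j\in K$ for some $M$, which shows that each $g_j$ is in $V_e$. The $g_j$ span $V(Z\cup\{\zeta\})$ modulo $V(Z)$, so $V(Z\cup\{\zeta\})\subset V_e$. Since a rational function has finitely many poles, we may adjoin all accessible points at once.

By Lemma \ref{phases} there is a finite set $E$ from which all points near $i$ are accessible. Write the members of a basis of the finite-dimensional space $V(E)$ as $k_j-k_j'$, with $k_j,k_j'\in K$, and let $e=\sum(k_j+k_j')$. Then $V(E)\subset V_e$, and so $V(\Delta_\rho)\subset V_e$ for some $\rho>0$.

Let $\rho^*$ be the supremum of such $\rho$, and suppose $\rho^*<1$. Then $V(\Delta_{\rho^*})\subset V_e$. As $s-1\ge2$, Lemma \ref{phases} shows that each point of $\partial\Delta_{\rho^*}$ is accessible from $\Delta_{\rho^*}$, and so are all nearby points outside that disc. By compactness of the boundary, $\rho^*$ can be increased, a contradiction. Hence $\rho^*=1$ and $V_e=V$.
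\end{proof}

\begin{proof}[Proof of Proposition \ref{core}]
Suppose $f\notin K$. The convex cone $K$ has the algebraic interior point $e$. So the Hahn--Banach theorem gives a nonzero linear functional $\ell$ with $\ell\ge0$ on $K$ and $\ell(f)\le0$. By Lemma \ref{unit}, $\ell(e)>0$. For small $\varepsilon>0$ the function $f-\varepsilon e$ is strictly positive. Lemma \ref{dual} then gives $\ell(f)\ge\varepsilon\ell(e)>0$, a contradiction.
\end{proof}

\section{General $f$}

After a translation, the rest of (i) is contained in the following statement.

\begin{proposition}\label{general}
Let $n\ge6$, and let $I$ be $\reals$ or $(0,\infty)$. Let $f$ be a real rational function, finite and positive on $I$, with a pole at $0$ in the second case. Suppose that $1\le d(f)\le n-1$, that real poles have multiplicity at most $n-1$, and that nonreal poles have multiplicity at most $n/2-1$. Then $f$ is a finite sum of terms $1/A$, with $A>0$ on $I$ and $\deg A\le n$.
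\end{proposition}

\begin{proof}
We subtract such terms until Proposition \ref{core} applies, always writing $f$ for the remainder. If $I=\reals$, then $d$ is even, and we replace $n$ by $n-1$ when $n$ is odd. We still have $n\ge6$, $d\le n$, and the bound on multiplicities.

\emph{Step 1: the ends of $I$.} Suppose $I=\reals$ and $d<n$. Expanding at infinity, we can write
\[
f=c\big((x+x_1)^2+u(x)\big)^{-d/2},
\]
with $c>0$, $x_1$ real, and $u$ bounded on $I$. Subtract the same expression with $u$ replaced by a constant $M>\sup|u|$. The remainder is positive, and $d$ rises by exactly two. Repeat until $d=n$.

Suppose $I=(0,\infty)$. While $d<n-1$, do the same with $f=c(x+u(x))^{-d}$, which raises $d$ by exactly one. Then, while the pole at $0$ has multiplicity $j\ge2$, do the same with
\[
f=c\,x^{-j}\big(1+xu(x)\big)^{j-n},\qquad c=\lim_{x\to0}x^jf(x).
\]
Here too $u$ is bounded on $I$. This lowers $j$ by exactly one and keeps $d=n-1$.

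All new poles obey the bounds on multiplicities. Now $f/W$ lies between two positive constants on $I$, where
\[
W=(1+x^2)^{-n/2}\quad\text{if }I=\reals,\qquad W=\frac1{x(1+x)^{n-2}}\quad\text{if }I=(0,\infty).
\]
This stays true when we subtract terms that are $O(\eta)W$ with $\eta$ small.

\emph{Step 2: multiple poles and negative poles.} Let $t$ be a pole of multiplicity $j\ge2$. Put $a=x-t$ if $t<0$, and $a=q_t$ if $t\in\HH$. Choose $B$ of degree $n-(j+1)\deg a\ge0$, positive on the closure of $I$, with simple roots and $B(t)\ne0$. There is a real polynomial $\lambda$ with $\deg\lambda<\deg a$ and $\lambda(t)B(t)(a^jf)(t)=1$. For small $\eta>0$, subtract
\[
\frac{\eta}{a^j(a+\eta\lambda)B}.
\]
This term is positive and $O(\eta)W$ on $I$. It lowers the multiplicity at $t$ and $\bar t$, and its other poles are simple. After finitely many steps all poles are simple. If $I=\reals$, Proposition \ref{core} ends the proof.

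Let $I=(0,\infty)$. We remove each pole $t<0$ by subtracting
\[
\frac{\eta}{(x-t)\big((x-t)^2+\eta\big)B},
\]
whose residue at $t$ is $1/B(t)$. Here $B=B_0$ if $\Res_tf>0$, and $B=xB_0$ if $\Res_tf<0$. The polynomial $B_0$ is positive on $\reals$, has simple roots, and is scaled to match the residue. Its degree is chosen so that the denominator has degree $n-1$ or $n$. Again the term is positive and $O(\eta)W$ on $I$.

\emph{Step 3: the pole at $0$.} All poles are now simple, and $0$ is the only real one. Let $p$ be the even number in $\{n-2,n-1\}$. Take $B>0$ on $\reals$ of degree $p-2$, with simple roots, and put $G=x(1+x^2)Bf$. Then $G$ is smooth on $\reals$ and positive on $[0,\infty)$. If $n$ is even, $G$ is also smooth and positive at the point $\infty$ of the circle $\reals\cup\{\infty\}$. If $n$ is odd, $G\sim cx$ at $\pm\infty$, with $c>0$.

In either case there is a smooth positive function $U$ on the circle with the following properties: $G-U$ is positive on $(0,\infty)$, is negative on $(-\infty,0)$, has a simple zero at $0$, and, for even $n$, has a simple zero at $\infty$. These properties survive $C^1$-small changes of $U$ that fix $U(0)$ and $U(\infty)$. We claim that $U$ can be taken of the form
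\[
U=(1+x^2)\sum_j\frac{c_j}{q_{w_j}},\qquad c_j>0,\quad B(w_j)\ne0,
\]
with finitely many terms. Indeed, by (\ref{poisson}), Riemann sums of Poisson integrals show that such functions are $C^1$-dense among the smooth positive functions on the circle. To keep the two values exact, take three functions near $U$ whose pairs of values at $0,\infty$ form a triangle with $(U(0),U(\infty))$ inside. Approximate each, and take the appropriate convex combination.

With this $U$,
\[
f-\sum_j\frac{c_j}{xBq_{w_j}}=\frac{G-U}{x(1+x^2)B}.
\]
The denominators on the left have degree $p+1\le n$. The right side is positive on $\reals$ and has only simple nonreal poles. Its value of $d$ is the even number in $\{n-1,n\}$, which is at least six. Proposition \ref{core} applies.
\end{proof}

\subsection{Discrete Considerations}\label{discrete}

A real stationary Gaussian ARMA$(p,q)$ sequence with $q<p$ has spectral density $f(\cos\theta)$, with $f$ rational and $d(f)\ge1$. It is autoregressive of order $n$ when $f=1/A$, with $A$ of degree $n$ and positive on $[-1,1]$. \emph{Statements (i) and (ii) hold for finite sums of independent real Gaussian autoregressions, with $[-1,1]$ in place of $[0,\infty)$ in (\ref{dec}) and in the definition of $I(f)$.}

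Necessity is Lemma \ref{sign}. The same lemma shows that the examples for (ii) carry over when $x$ is replaced by $x+1$. If $I(f)$ is unbounded, sufficiency is Proposition \ref{general} after an affine change of variable.

If $I(f)$ is bounded, normalize it to $(0,1)$. Let $n=\max(6,d+1,2\mu+2)$ and put
\[
\tilde f(y)=(1+y)^{-n}f\Big(\frac y{1+y}\Big).
\]
This is positive on $(0,\infty)$ and has a pole at $0$. If $f$ has a pole of multiplicity $j$ at $1$, then $d(\tilde f)=n-j\in[1,n-1]$. The pole at $-1$ has multiplicity $n-d\le n-1$, and the other multiplicities are those of $f$. So $\tilde f=\sum1/\tilde A_j$ by Proposition \ref{general}. Hence $f=\sum1/A_j$, where
\[
A_j(x)=(1-x)^n\tilde A_j\big(x/(1-x)\big)
\]
is positive on $(0,1)$ and has degree at most $n$. No $A_j$ is constant, since $f(\infty)=0$.

\section{The case of nearly real zeros}\label{near}

We now prove (iii). Translate so that $x_0=0$, and write $I$ for the translated interval. By Lemma \ref{sign}, decompositions are the identities $f_\delta=\sum1/A_j$ with all $A_j>0$ on $I$. Fix $r_0\in(0,1)$ with $[-r_0,r_0]\subset I$ and $g\ge g(0)/2$ on that interval. Then
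\begin{equation}\label{ratio}
f_\delta(x)/f_\delta(0)\ge x^2/(2\delta^2),\qquad |x|\le r_0 .
\end{equation}

\subsection{Lower bounds}

If $f=\sum1/A_j$ with all $A_j>0$ on $I$, then
\begin{equation}\label{mediant}
\frac{f(x)}{f(0)}\le\max_j\frac{A_j(0)}{A_j(x)},\qquad x\in I .
\end{equation}
Hence $\log^+(f(x)/f(0))\le\sum_\zeta\log^+(1/|1-x/\zeta|)$, summed over the roots of all the $A_j$. Each term vanishes on one of the two half lines, and $|1-x/\zeta|\ge\big|1-|x/\zeta|\big|$. So its integral against $dx/|x|$ is at most
\[
\int_0^2\log\frac1{|1-u|}\,\frac{du}u=\frac{\pi^2}6+\frac{\pi^2}{12}=\frac{\pi^2}4 .
\]
We obtain the general inequality
\begin{equation}\label{lower}
\sum_j\deg A_j\ \ge\ \frac4{\pi^2}\int_I\log^+\frac{f(x)}{f(0)}\,\frac{dx}{|x|}.
\end{equation}
For $f=f_\delta$ the integral is at least $2L^2-O(L)$, by (\ref{ratio}). This is the lower bound for $D(\delta)$.

For $N(\delta)$, arrange the degrees as $n_1\le\cdots\le n_N$, and let $p$ be the number of poles of $g$, counted with multiplicity. The tail $\sum_{l\ge j}1/A_l$ decays exactly like $x^{-n_j}$ and has at most $p+n_1+\cdots+n_{j-1}$ poles. So $n_j\le p+n_1+\cdots+n_{j-1}$, which gives $n_j\le2^{j-1}p$.

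We use the following theorem of Beurling \cite{Beurling}. Let $u$ be entire, put $b(r)=\log\max_{|w|=r}|u(w)|$, and suppose $b(r_1)>0$. If $\min_{|w|=r}|u(w)|\le1$ for all $r$ in a measurable set $E\subset(r_1,r_2)$, then, with an absolute constant $c>0$,
\[
b(r_2)\ge c\,b(r_1)\exp\Big(\frac12\int_E\frac{dr}r\Big).
\]
Take $r_1=2\delta$, $r_2=r_0$, $u=2A_j/A_j(0)$, and $E_j=\{x\in(r_1,r_2):u(x)\le1\}$. Here $b(r_1)\ge\log2$, and $b(r_2)\le b(r_1)+n_jL$ since $u$ has degree $n_j$. Therefore $\int_{E_j}dx/x\le C(N+\log L)$. By (\ref{ratio}) and (\ref{mediant}), the $E_j$ cover $(2\delta,r_0)$. Thus $L-O(1)\le CN(N+\log L)$, and $N\ge c\sqrt L$.

\subsection{Upper bounds}

We construct a decomposition with $O(L)$ summands, each of order $O(L)$. By (i), $g$ is a fixed finite sum of terms $1/P$ with $\deg P\ge3$. So we may assume $g=1/P$.

At each stage the remainder has the form $Q/P$. Here $P>0$ on $I$, and $Q=q_w$ with $|w-i\delta|\le\delta/2$. If ever $P(w)=0$, the remainder is the reciprocal of a polynomial and we stop. Factors of $P$ are always taken real and positive on $I$. From any conjugation invariant collection of roots of $P$ we can form such a factor of any even degree up to the size of the collection.

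Suppose $P=abc$, and let $t>0$ satisfy
\begin{equation}\label{tsmall}
t\,|b(w)/a(w)|\le\delta^3 .
\end{equation}
Let $\lambda$ be the real polynomial of degree at most one with $\lambda(w)=tb(w)/a(w)$, and put $Q_1=Q-\lambda$. Then $Q_1a+tb=QR$ for a real polynomial $R$, and
\begin{equation}\label{move}
\frac Q{abc}=\frac t{aRc}+\frac{Q_1}{Rbc}.
\end{equation}
We call this a \emph{move}. It splits off one summand and replaces the factor $a$ of $P$ by $R$. If $\deg a=\deg b$, then $\deg P$ is unchanged. Unless we say otherwise, $t$ is chosen to give equality in (\ref{tsmall}).

The slope of $\lambda$ is at most $2\delta^2$ in absolute value, and its constant term is at most $4\delta^3$. We shall make $O(L)$ moves. So for small $\delta$ every numerator is $x^2+O(L\delta^2)x+\delta^2+O(L\delta^3)$, and has the required form. In particular $Q_1>0$ on $\reals$, and $R>0$ on $I$.

The aim is to bring many roots of $P$ within $O(\delta)$ of the origin while keeping $\deg P=O(L)$. We need one compactness fact. Let $\mathcal H$ consist of the functions
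\[
h(u)=\int\log(1-u\xi)\,\sigma_1(d\xi)-\int\log(1-u\xi)\,\sigma_2(d\xi),\qquad|u|<1/30,
\]
and their reflections $h(-u)$. Here $\sigma_1$ is a probability measure on $\{1\le|\xi|\le30,\ \re\xi\le0\}$, and $\sigma_2$ is one on $\{|\xi|\le1/3\}$.

\begin{lemma}\label{compact}
There is an absolute constant $\gamma\in(0,1)$ with the following property. For each $h\in\mathcal H$ there are $y\in\reals$ and a closed disc $\Delta\subset\{\gamma\le|u|<1/30\}$ such that $h-iy$ has a zero in $\Delta$ and $|h-iy|>3\gamma$ on $\partial\Delta$.
\end{lemma}

\begin{proof}
We have $h(0)=0$. An unreflected $h$ continues analytically along $[0,1]$, and $\re h(1)\ge\log\sqrt2-\log(4/3)>0$. So no member of $\mathcal H$ is constant. By the open mapping theorem, $h(u_0)=iy$ for some $u_0\ne0$ and real $y$. A small disc about $u_0$ then serves for some $\gamma$. By Rouch\'e's theorem the same $\Delta,y,\gamma$ serve for all nearby members of $\mathcal H$. Finally, $\mathcal H$ is compact under locally uniform convergence, by weak compactness of the measures.
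\end{proof}

We choose a large constant $\kappa$ depending on $\gamma$, then a large constant $M$, and then take $\delta$ small. Let $m$ be an even integer with $ML\le m\le ML+2$.

\medskip\noindent
\emph{Stage 1: raising the degree.} Make moves with $a=c=1$ and $b=P$. If $p=\deg P$, then $\deg R=p-2$, so each move doubles $p-2$. Suppose the roots of $P$ lie in $|x|\le r$, where $r\ge1$. A root $x$ of $R$ with $|x|\ge4r$ satisfies
\[
\delta^3\big(|x|/4r\big)^p\le|tP(x)|=|Q_1(x)|\le4|x|^2 .
\]
So the roots of the new $P$ have modulus at most $4r(64r^2\delta^{-3})^{1/(p-2)}$. After $O(\log m)$ moves we have $12m\le\deg P\le24m$. The exponents $1/(p-2)$ have sum at most $2$. Hence, for small $\delta$, all roots now lie in $|x|\le\delta^{-C_0}$, with $C_0$ an absolute constant.

Make one more such move, with $t$ so small that all roots of $R$ have modulus greater than $3\delta^{-C_0}$. This is possible because $R-1$ is $t$ times a fixed polynomial. Let $\rho=\rho(P)$ be the modulus of the $4m$-th root of $P$, in order of increasing modulus. We have reached a state with
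\begin{equation}\label{state}
12m\le\deg P\le48m,\quad\rho\le\delta^{-C_0},\quad\text{at least $m$ roots in }|x|\ge3\rho .
\end{equation}

\medskip\noindent
\emph{Stage 2: contracting the roots.} We claim that if (\ref{state}) holds and $\rho>\kappa\delta$, then a bounded number of moves restore (\ref{state}) with $\rho(P)$ at most one third of its former value. In what follows, $\rho$ denotes that former value.

First we arrange that at least $\gamma m/2$ roots lie in $|x|\le\rho/30$. If $m$ roots are there already, no move is needed. Otherwise more than $3m$ roots lie in $\rho/30<|x|\le\rho$. So $P$ has a factor $b$ of degree $m$ with roots in this annulus, all in $\re x\le0$ or all in $\re x\ge0$. It also has a factor $a$ of degree $m$ with roots in $|x|\ge3\rho$. Normalize by $a(0)=b(0)=1$ and make the move. Then
\[
b(\rho u)/a(\rho u)=e^{mh(u)}\quad\text{for some }h\in\mathcal H .
\]
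Take $\Delta$ and $y$ from Lemma \ref{compact}. Since $h(w/\rho)=O(1/\kappa)$, we have $|\log t|\le3L+O(m/\kappa)$. On $\Delta$ we have $4\delta\le\gamma\kappa\delta\le|\rho u|\le\delta^{-C_0}$. So $Q_1(\rho u)$ has a holomorphic logarithm there of size $O(L)$. The implied constants are absolute. For large $\kappa$ and $M$, therefore,
\[
|\log Q_1(\rho u)-\log t|\le\gamma m\quad\text{on }\Delta .
\]
For each odd integer $j$ with $|\pi j/m-y|\le2\gamma$, Rouch\'e's theorem now gives $u\in\Delta$ with
\[
h(u)=\frac{i\pi j}m+\frac{\log Q_1(\rho u)-\log t}m .
\]
At $x=\rho u$ this says $tb=-Q_1a$. As $x\neq w,\bar w$, it is a root of $R$. Different $j$ give different roots, and there are at least $2\gamma m/\pi-1\ge\gamma m/2$ such $j$.

Next we use these roots to attract others. Fix an even $m'$ with $\gamma m/3\le m'\le\gamma m/2$, and a factor $b$ of degree $m'$ with roots in $|x|\le\rho/30$. Take any factor $a$ of degree $m'$ with roots in $|x|\ge\rho$, and make the move. We have $|w|\le\rho/30$. So on the circle $|x|=3\rho/10$,
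\[
|b(x)/b(w)|\ge4^{m'},\qquad|a(x)/a(w)|\le2^{m'} .
\]
Hence $|tb/a|\ge\delta^32^{m'}>|Q_1|$ on that circle, for large $M$. By Rouch\'e's theorem $QR$ has $m'$ roots inside it, so $R$ has $m'-2$.

Make this move $\lceil4m/(m'-2)\rceil=O(1)$ times, with the same $b$. Then at least $4m$ roots lie in $|x|\le\rho/3$. These moves remove at most $6m$ roots of modulus at least $\rho$, and the first move removed at most $m$. There were more than $8m$ such roots at the start. So the factors $a$ are always available, and at least $m$ such roots remain. This proves the claim. After $O(L)$ moves we have $\rho(P)\le\kappa\delta$.

\medskip\noindent
\emph{Stage 3: removing the numerator.} Put $r=\kappa\delta$. Let $b$ be a monic factor of $P$ of degree $m$ with roots in $|x|\le r$. These roots are nonreal, since $[-r,r]\subset I$. With $S=b+(100r)^m$,
\[
\frac1b=\frac1S+\frac{(100r)^m}{bS}.
\]
So the remainder is a sum of two terms $Q/\tilde P$, where $S$ divides $\tilde P$ and $\deg\tilde P\le49m$.

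For $|x|\ge2r$, the branch $\beta(x)=x\prod_{b(\xi)=0}(1-\xi/x)^{1/m}$ of $b^{1/m}$ satisfies
\[
|\beta(x)-x|\le\frac{r|x|}{|x|-r}\le2r .
\]
There are at least $m/12-1$ numbers $\omega$ with $\omega^m=-1$ and $\pi/6\le\arg\omega\le\pi/3$. For each, Rouch\'e's theorem gives $\zeta$ with $|\zeta-100r\omega|<3r$ and $\beta(\zeta)=100r\omega$. These $\zeta$ are distinct roots of $S$ in $\HH$, with $\re\zeta\ge47r$. As $|w|\le r$, we have $\re q_\zeta(w)>0$, $|q_\zeta(w)|\le(104r)^2$, and
\[
\im q_\zeta(w)=2\im w\,(\re w-\re\zeta)\le-46r\delta .
\]
So $\arg q_\zeta(w)\in(-\pi/2,-c/\kappa]$, with $c>0$ absolute.

Let $B_0=1,B_1,B_2,\ldots$ be the partial products of these $q_\zeta$. For small $\delta$ the numbers $B_j(w)$ go at least once around the origin, in steps of less than $\pi/2$. So $0$ is a convex combination $\sum c_jB_j(w)$ of at most three of them. Then $\sum c_jB_j=QR$, with $R>0$ on $\reals$ and $\deg R\le m$, and
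\[
\frac Q{\tilde P}=\sum_j\frac{c_j}{R\,(\tilde P/B_j)} .
\]
Each $B_j$ divides $\tilde P$, so this finishes the decomposition. It has $O(L)$ summands of order at most $50m$, and (iii) is proved.

\bigskip\noindent\textbf{Generalizations}

\medskip
The lower bound for the total order does not depend on exact representation. Suppose that $x_0>0$ in (iii), so that it corresponds to a real frequency. If a sum of the form (\ref{dec}) is within a fixed constant factor of $f_\delta$ on $[0,\infty)$, then (\ref{lower}) still gives total order at least $(8/\pi^2-o(1))L^2$.

Some questions are not settled here. We have not found the true order of $N(\delta)$ between $\sqrt L$ and $L$. We do not claim that the term $2\mu+2$ in (i) is best possible for $\mu\ge3$, although a nonreal pole of multiplicity $\mu$ clearly requires order at least $2\mu$. The proof of (i) gives no bound on the number of summands of bounded order. One may also ask for the analogue of the number six for the vector processes mentioned at the end of \cite{BESW}.

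\begin{thebibliography}{99}

\bibitem{Beurling} A. Beurling, \emph{\'Etudes sur un probl\`eme de majoration}, thesis, Uppsala, 1933.

\bibitem{BESW} L. Brown, P. Ernst, L. Shepp and R. Wolpert, The general stationary Gaussian Markov process, arXiv:1401.0251.

\bibitem{BSS} S. Burgdorf, C. Scheiderer and M. Schweighofer, Pure states, nonnegative polynomials and sums of squares, \emph{Comment. Math. Helv.} 87 (2012), 113--140.

\bibitem{CLP} D. Celov, R. Leipus and A. Philippe, Time series aggregation, disaggregation and long memory, arXiv:math/0702821.

\bibitem{DF} D. Dacunha-Castelle and L. Ferm\'in, Disaggregation of long memory processes on $C^\infty$ class, \emph{Electron. Comm. Probab.} 11 (2006), 35--44.

\bibitem{Doob} J. L. Doob, The elementary Gaussian processes, \emph{Ann. Math. Statist.} 15 (1944), 229--282.

\bibitem{Epstein} N. Epstein, The unit fractions from a Euclidean domain generate a DVR, \emph{Ricerche di Matematica} (2024).

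\bibitem{GM} C. W. J. Granger and M. J. Morris, Time series modelling and interpretation, \emph{J. Roy. Statist. Soc. A} 139 (1976), 246--257.

\bibitem{Hind} A. C. Hindmarsh, Pick's conditions and analyticity, \emph{Pacific J. Math.} 27 (1968), 527--531.

\bibitem{Newman} D. J. Newman, Rational approximation to $|x|$, \emph{Michigan Math. J.} 11 (1964), 11--14.

\bibitem{Soto} D. Soto-V\'asquez, F. Cuevas-Pacheco, G. Motta and M. Sobolewska, Decomposing the spectral density function of an ARMA process, arXiv:2610.14384.

\end{thebibliography}

\end{document}
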